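\documentclass[final]{siamltex}
\usepackage{amssymb}

\def\prob{\mathop{\rm probability}}
\def\qed{~~\hbox{\vrule width 3.5pt depth 5pt height 2.5pt}}

\title{Large final pivots are rare in partial pivoting on Gaussian matrices (a short proof)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $PA=LU$ be computed by Gaussian elimination with partial pivoting, in
exact arithmetic, from an $n\times n$ matrix of independent standard normal
entries. Trefethen showed that for any $\alpha,M>0$, the probability that
$|u_{nn}|>n^{1/2+\alpha}$ is less than $n^{-M}$ once $n$ is large enough. We
give a self-contained proof of about a page. Running the elimination on a
single sparse test vector reduces the problem to two applications of an
elementary bound on the length of a random projection. No singular values
appear. The result concerns the corner entry $u_{nn}$, not the full growth
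factor.
\end{abstract}

\begin{keywords}
Gaussian elimination, partial pivoting, random matrix, random projection
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LARGE FINAL PIVOTS ARE RARE}{A SHORT PROOF}

\section*{Preliminary note}
Our main theorem is Theorem~2 of Trefethen~\cite{tre}, and it also follows
from the stronger result of Urschel~\cite{urschel}. The contribution of this
note is the proof.

\section{Introduction}

Each step of Gaussian elimination with partial pivoting (GE) can double the
largest entry of a matrix, and Wilkinson's error analysis~\cite{wil} makes
such growth the one threat to the stability of the algorithm. Yet for matrices
of independent standard normal entries, experiments show growth of order only
about $n^{1/2}$~\cite{tb}; see also the earlier study~\cite{ts}.

Theorems about these matrices came much later than the experiments. Sankar
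bounded the growth by $n^{O(\log n)}$ with high probability~\cite{san}, and
Huang and Tikhomirov reduced this to a fixed power of $n$~\cite{ht}. Two papers
of October 2026 reached $n^{1/2+\alpha}$ for every $\alpha>0$, with a failure
probability below any power of $1/n$. Trefethen treated the last pivot
$u_{nn}$~\cite{tre}. Urschel treated the whole growth factor, by a recursion on
the singular values of the leading submatrices of $PA$~\cite{urschel}.

For $u_{nn}$, Trefethen's argument is much the shorter of the two. It stops the
elimination $k$ steps from the end, with $k$ of order $\log n$, and models what
remains by an auxiliary $k\times n$ Gaussian matrix. The surviving rows of $A$
pick out a $k\times k$ block of this matrix. Two cases are then distinguished,
according to whether half the singular values of the block are small, and the
bad case is excluded by Szarek's theorem on the intermediate singular values of
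Gaussian matrices~\cite{sza}.

Here we do without the auxiliary matrix, the two cases, and Szarek's theorem.
We keep four ideas from~\cite{tre}: the last row of $L^{-1}$ is a normal vector,
its final entries obey a doubling bound, the unused columns randomize it, and
the choice of rows can be handled by a union bound. The change is to test this
normal vector against one vector supported on just $r$ of the $k$ surviving
rows, where $r$ is a large constant and $k$ is a much larger one. Apart from
the tail of a single normal variable, all we then need from probability is that
a random direction is seldom nearly orthogonal to a subspace.\footnote{The tools
are familiar ones. Bounding a combination of vectors from below by the distance
from one of them to the span of the others is a standard step in invertibility
estimates~\cite{rv,sst}. The good conditioning of rectangular random matrices
is the basis of oversampling in randomized linear algebra~\cite{hmt}, and it is
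also exploited in~\cite{ht,urschel}.}

\section{Setting and terminology}

A {\em random $n\times n$ matrix\/} $A$ has independent $N(0,1)$ entries. Its
columns are $a_1,\dots,a_n$. We write $\|\cdot\|$ for the Euclidean norm,
$e_i$ for the $i$th coordinate vector, $\Pi_S$ for the orthogonal projection
onto a subspace $S$, and ${\mathbb R}^J$ for the space of $n$-vectors that
vanish outside an index set $J$.

A random subspace of a Euclidean space is {\em isotropic\/} if its distribution
is unchanged by orthogonal transformations of that space. Since the standard
normal distribution has this invariance, the orthogonal complement of $p<N$
independent standard normal vectors in $N$ dimensions is isotropic. Its
dimension is $N-p$ with probability~1.

For nonsingular $A$, GE in exact arithmetic yields $PA=LU$, with $P$ a
permutation matrix, $L$ unit lower-triangular, and $U$ upper-triangular. We
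need two properties of the pivoting: $|\ell_{ij}|\le 1$ for all $i,j$, and the
first $j$ pivot rows are determined by the first $j$ columns of
$A$.\footnote{To be definite, break ties in favor of the lowest row index. For
a random matrix they have probability zero.}

The following term is taken from~\cite{tre}.

\medskip

{\em Definition.} A quantity $f$ depending on a random $n\times n$ matrix is
{\em exponentially unlikely to be much greater than\/} $g(n)$ if, for every
$\alpha>0$ and $M>0$,
\begin{equation}
\prob\left(|f|>g(n)\,n^\alpha\right)<n^{-M}
\label{def}
\end{equation}
whenever $n$ is sufficiently large.\footnote{Thus the term means faster than any
power. For the full growth factor, Spielman and Yu show that the probability of
exceeding $n^{1/2+\alpha}$ is at least $\exp(-O(\log^3 n))$ for fixed
$\alpha>0$~\cite{sy}, so there the decay is not literally exponential.}

\section{First theorem: a deterministic bound for the corner entry}

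Let $A$ be nonsingular, and fix integers $1\le r\le k<n$. After $n-k$ steps of
GE, there are $k$ rows of $A$ that have not served as pivot rows. Let $J$
consist of the $r$ smallest of their indices in $A$, and define
$$
E=\{a_1,\dots,a_{n-k}\}^\perp,\qquad F=\Pi_E\,{\mathbb R}^J .
$$
Note that $J$, $E$, and $F$ depend only on the first $n-k$ columns. Let $w\in E$
be the unit vector orthogonal to $a_1,\dots,a_{n-1}$ whose first nonzero entry
is positive, and put
$$
\sigma=\min\left\{\|\Pi_E\,y\| : y\in{\mathbb R}^J,\ \|y\|_\infty=1\right\},
\qquad \tau=\|\Pi_F\,w\| .
$$

\medskip

{\em {\bf Theorem 1.} For every nonsingular $A$ and all $1\le r\le k<n$,
$$
\sigma\,\tau\,|u_{nn}|\le 2^{k-1}\,|w^Ta_n| .
$$}

{\em Proof.} Since $L^{-1}PA=U$, the last row of $L^{-1}P$ is orthogonal to
$a_1,\dots,a_{n-1}$. It therefore equals $c\,w^T$ for some scalar $c$, and
$u_{nn}=c\,w^Ta_n$.

We may assume $\tau>0$. By the definition of $F$, there is a test vector
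$y\in{\mathbb R}^J$, scaled so that $\|y\|_\infty=1$, for which $\Pi_E\,y$ is
a positive multiple of $\Pi_F\,w$. As $w\in E$,
$$
w^Ty=w^T\Pi_E\,y=\tau\,\|\Pi_E\,y\|\ge\sigma\tau .
$$
On the other hand, the first $n-k$ entries of $Py$ are zero. Forward
substitution with $|\ell_{ij}|\le1$ shows that the entries of $L^{-1}Py$ are
bounded in absolute value by $0,\dots,0,1,2,4,\dots,2^{k-1}$. The last of these
entries is $c\,w^Ty$, so $|c|\,\sigma\tau\le 2^{k-1}$.\qed

\section{Second theorem: \boldmath$n^{1/2}$ for the corner entry}

It remains to show that $\sigma$ is rarely much less than $n^{-1/2}$ and that
$\tau$ is rarely much less than $k^{-1/2}$. Both facts come from Lemma~1 of the
Appendix, which says that a random projection of a unit vector from $N$
dimensions to $d$ dimensions has length ${\le}\,\varepsilon N^{-1/2}$ with
probability at most $3\varepsilon^d$.

\medskip

{\em {\bf Theorem 2.} For a random $n\times n$ matrix, the corner entry $u_{nn}$
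computed by GE is exponentially unlikely to be much greater than $n^{1/2}$.}

\medskip

{\em Proof.} Let $1\le r\le k<n$ and $\varepsilon>0$. With probability~1, $A$ is
nonsingular and Theorem~1 applies.

We begin with $\sigma$. Fix a set $K$ of $r-1$ indices and an index
$i\notin K$, and let $H(K)$ be the space of vectors in $E$ that vanish on $K$.
Within the space of the $n-r+1$ coordinates outside $K$, this is the orthogonal
complement of $n-k$ independent standard normal vectors, so it is isotropic of
dimension $k-r+1$. By Lemma~1, the probability that
$\|\Pi_{H(K)}\,e_i\|\le\varepsilon n^{-1/2}$ is at most $3\varepsilon^{k-r+1}$.
Now let $y$ attain the minimum defining $\sigma$, choose $i$ with $|y_i|=1$, and
take $K=J\setminus\{i\}$. Then
$$
\sigma=\|\Pi_E\,y\|\ge\|\Pi_{H(K)}\,y\|=\|\Pi_{H(K)}\,e_i\| .
$$
There are at most $n^r$ pairs $(i,K)$, so a union bound gives
\begin{equation}
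\prob\left(\sigma\le\varepsilon n^{-1/2}\right)\le 3n^r\varepsilon^{k-r+1}.
\label{sigma}
\end{equation}
In particular, with probability~1 we have $\sigma>0$ and hence $\dim F=r$.

For $\tau$, condition on the first $n-k$ columns, which fixes $E$ and $F$. The
projections of $a_{n-k+1},\dots,a_{n-1}$ onto $E$ are $k-1$ independent standard
normal vectors in this $k$-dimensional space, and $w$ spans their orthogonal
complement in $E$. So the line through $w$ is isotropic in $E$, and Lemma~1 gives
\begin{equation}
\prob\left(\tau\le\varepsilon k^{-1/2}\right)\le 3\varepsilon^r .
\label{tau}
\end{equation}

Finally, $w$ is independent of $a_n$, so $w^Ta_n$ is standard normal and exceeds
$\varepsilon^{-1}$ in absolute value with probability at most
$2e^{-1/(2\varepsilon^2)}$. Combining this with (\ref{sigma}), (\ref{tau}), and
Theorem~1, we obtain
\begin{equation}
\prob\left(|u_{nn}|>2^{k-1}(kn)^{1/2}\varepsilon^{-3}\right)
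\le 3n^r\varepsilon^{k-r+1}+3\varepsilon^r+2e^{-1/(2\varepsilon^2)} .
\label{main}
\end{equation}
Given $\alpha,M>0$, set $\varepsilon=n^{-\alpha/4}$ and fix integers
$r>4M/\alpha$ and $k>r+4(M+r)/\alpha$, independent of $n$. As $n\to\infty$, the
threshold on the left of (\ref{main}) is $O(n^{1/2+3\alpha/4})$ and each term on
the right is $o(n^{-M})$. This proves (\ref{def}) for $f=u_{nn}$ and
$g(n)=n^{1/2}$.\qed

\section{Discussion}

It may seem wasteful to use only $r$ of the $k$ surviving rows, but this is what
makes the proof short. With $r=k$, the right-hand side of (\ref{sigma}) would be
$3n^k\varepsilon$, which is useless. Some square blocks really are nearly
singular, and that is why \cite{tre} has to turn to the middle of their
spectrum. Once $r$ and $k$ are separated, the price $n^r$ of the union bound
stays fixed while the exponent $k-r+1$ is raised as far as we like.

The inequality (\ref{main}) holds for every $n$, so the parameters may also
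grow. Keep $\varepsilon=n^{-\alpha/4}$ and take
$k=\lfloor(\alpha/8)\log_2n\rfloor$ and $r=\lfloor\alpha k/(4+2\alpha)\rfloor$.
Then $2^k\le n^{\alpha/8}$ and $n^r\varepsilon^{k-r+1}\le\varepsilon^r$. It
follows that for each $\alpha>0$ there is a $c_\alpha>0$ such that
$$
\prob\left(|u_{nn}|>n^{1/2+\alpha}\right)\le\exp(-c_\alpha\log^2n)
$$
for all sufficiently large $n$.

Nor does it matter that the pivot is the largest entry in its column. Theorem~2
holds for any row pivoting rule that selects the $j$th pivot row by looking at
the first $j$ columns and keeps $|\ell_{ij}|\le\beta$ for a constant $\beta$.
The only change is that $2^{k-1}$ becomes $(1+\beta)^{k-1}$.

The argument does not reach the full growth factor. Row $j$ of $L^{-1}$ is
determined by $j$ rows that pivoting has selected from among all $n$, and for
$j$ near $n/2$, say, there are exponentially many possible selections. For those
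rows we refer the reader to Urschel~\cite{urschel}.

\section*{Appendix}

Estimates of the following kind are well known; compare Lemma~2.2
of~\cite{dg}. We include a proof to keep the note self-contained.

\medskip

{\em {\bf Lemma 1.} In an $N$-dimensional Euclidean space, let $v$ be a unit
vector and $S$ a subspace of dimension $d\ge1$. Suppose that $v$ is fixed and
$S$ is isotropic, or that $S$ is fixed and the line through $v$ is isotropic.
Then for every $\varepsilon>0$,
$$
\prob\left(\|\Pi_S\,v\|\le\varepsilon N^{-1/2}\right)\le 3\varepsilon^d .
$$}

{\em Proof.} In either case the distribution of $\|\Pi_S\,v\|$ does not depend
on the fixed object, so it is the same as when both are isotropic and
independent. We may therefore take $S$ to be the span of $e_1,\dots,e_d$ and
$v=x/\|x\|$, with $x$ standard normal in ${\mathbb R}^N$. Call the probability
in question $p$. The length $\|x\|$ is independent of $v$, and
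$\|x\|^2\le 3N/2$ with probability at least $1/3$ by Markov's inequality. Hence,
with probability at least $p/3$, all of $|x_1|,\dots,|x_d|$ are at most
$\varepsilon\sqrt{3/2}$. These $d$ events are independent. Since the normal
density is at most $(2\pi)^{-1/2}$, each has probability at most
$\varepsilon\sqrt{3/\pi}<\varepsilon$. Thus $p/3\le\varepsilon^d$.\qed

\end{document}
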